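# Tight approximation thresholds for distributionally robust assemble-to-order systems with marginal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assemble-to-order problem in which only the marginal distributions of the $N$ demands are known. Let $k$ be the largest number of distinct parts in a product, and let $n:=\min\{N,k\}$. For compactly supported marginals, the comonotone coupling determines the worst-case expected revenue of every order within a factor $(1+o(1))\ln n$. It also yields an order whose worst-case cost (purchases plus lost sales) is within a factor $(1+o(1))\ln n/\ln\ln n$ of the optimum. For finitely supported marginals, each result takes one linear program. We prove that both orders of growth are optimal among deterministic polynomial-time algorithms, even for two-point marginals. This holds in $k$, for all sufficiently large fixed $k$, unless P = NP, and in $N$ under Gap-ETH. Moreover, for every $\delta>0$ it is NP-hard to compute bounds on the optimal value whose gap is at most $1-\delta$ times the trivial gap.

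*Key words:* distributionally robust optimization; marginal constraints; assemble-to-order system; comonotonicity; hardness of approximation.

## 1. Introduction

In two-stage distributionally robust optimization (DRO) with marginal constraints, a decision is evaluated against the least favorable coupling of given one-dimensional distributions. Neufeld and Xiang (2022) develop an algorithm for such problems with linear recourse. It returns a decision together with upper and lower bounds whose gap can be made arbitrarily small. One of their three applications is the assemble-to-order system, in which parts are ordered before the demands for products are revealed.

Their cutting-plane method solves a global optimization problem in each iteration and carries no polynomial bound on the running time. We ask how much of its guarantee can be retained in polynomial time. For assemble-to-order systems we determine the answer up to constant factors. The optimal order of growth is attained by treating the demands as comonotone and correcting by a scalar.

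#### Literature review

Chen et al. (2022) show that evaluating a worst-case expectation under marginal constraints is NP-hard for general linear programs, and they identify tractable classes. Altschuler and Boix-Adserà (2021) prove hardness results for several multi-marginal optimal transport problems.

When the recourse cost is supermodular, the comonotone coupling is a worst case; see, e.g., Agrawal et al. (2010). Long, Qi, and Zhang (2024) characterize supermodularity in two-stage linear programs and apply this to assemble-to-order systems. The preprint arXiv:2612.43634 characterizes matroids by a similar exactness property. Agrawal et al. (2010) also bound the loss from assuming independence, for costs with suitable cost-sharing schemes. DeValve, Pekeč, and Wei (2020) give approximation algorithms for assemble-to-order systems with a known joint distribution. We are not aware of earlier matching upper and lower bounds for general assemble-to-order systems with marginal constraints.

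Our proofs adapt several known ideas.

- Lemma 4.4 is a version of the argument of Dinur and Steurer (2014) for expanding projection games.
- The masking in Step 1 follows Kilian (1988). It serves the purpose that zero knowledge serves in Feige and Kilian (1998).
- Questions of linear size appear in birthday repetition (Aaronson et al. 2014, Manurangsi and Raghavendra 2017).
- Random sets of labels are used for set cover by Feige (1998). Geometric families of scales are used for unique coverage by Demaine et al. (2008) and Guruswami and Lee (2017).
- The logarithmic averaging in Section 3 is related to the lemma of Stein and Weiss (1969) on sums of weak-type functions.

#### Contributions and organization of this paper

1. We bound the error of the comonotone coupling for every system with compactly supported marginals (Theorem 3.1). The leading constants are optimal for this coupling (Proposition 3.2).
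2. We prove lower bounds of the same orders for deterministic polynomial-time algorithms, in $k$ assuming P ≠ NP and in $N$ assuming Gap-ETH (Theorem 4.1). They cover finding an order as well as computing the optimal cost. We do not determine their leading constants.
3. We show that, unless P = NP, no polynomial-time method improves the trivial interval for the optimal value by a fixed percentage on all instances (Theorem 4.1(iv)).

Section 2 presents the model, Section 3 the upper bounds, and Section 4 the lower bounds. The proofs are in the appendices.

## 2. Model for assemble-to-order systems with marginal constraints

**Assumption 2.1.** There are $N$ products and $K_1$ parts.

- **(ATO1)** The demand for product $i$ has law $\mu_i$ on a compact set $\mathcal X_i\subset\mathbb R_+$, and $\boldsymbol{\mathcal X}:=\mathcal X_1\times\dots\times\mathcal X_N$.
- **(ATO2)** Part $j$ has unit cost $c_j>0$, and product $i$ has price $q_i>0$. One unit of product $i$ requires $U_{ij}\ge0$ units of part $j$. Every row of $\mathbf U$ has between $1$ and $k$ non-zero entries. We set $n:=\min\{N,k\}$.

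This is Example 2.6 of Neufeld and Xiang (2022). Their salvage values $\boldsymbol s$ can be removed by replacing $\boldsymbol c$ with $\boldsymbol c-\boldsymbol s$ and $\boldsymbol q$ with $\boldsymbol q-\mathbf U\boldsymbol s$, and discarding products whose net price is not positive.

Let $\Gamma(\mu_1,\dots,\mu_N)$ be the set of couplings of the marginals. For an order $\boldsymbol a\in\mathbb R_+^{K_1}$, define
$$R(\boldsymbol a,\boldsymbol x):=\max\{\langle\boldsymbol q,\boldsymbol z\rangle:\mathbf U^{\mathsf T}\boldsymbol z\le\boldsymbol a,\ \mathbf 0\le\boldsymbol z\le\boldsymbol x\},\qquad \mathcal R(\boldsymbol a):=\inf_{\mu\in\Gamma(\mu_1,\dots,\mu_N)}\int R(\boldsymbol a,\boldsymbol x)\,\mu(\mathrm d\boldsymbol x).$$
Let $\Lambda:=\sum_iq_i\int x\,\mu_i(\mathrm dx)$ be the expected value of all demand. The DRO problem and its trivial bounds are
$$\phi_{\rm DRO}:=\inf_{\boldsymbol a\ge\mathbf 0}\{\langle\boldsymbol c,\boldsymbol a\rangle-\mathcal R(\boldsymbol a)\},\qquad -\Lambda\le\phi_{\rm DRO}\le0.$$
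Adding $\Lambda$ gives the equivalent problem of minimizing purchases plus worst-case lost sales:
$$\psi(\boldsymbol a):=\langle\boldsymbol c,\boldsymbol a\rangle+\Lambda-\mathcal R(\boldsymbol a),\qquad\psi_{\rm DRO}:=\inf_{\boldsymbol a\ge \mathbf 0}\psi(\boldsymbol a)=\Lambda+\phi_{\rm DRO}.$$

**Definition 2.2 (Approximation tasks).** For a factor $\rho\ge1$, the tasks are:

- **(T1)** given $\boldsymbol a$, output a number in $[\mathcal R(\boldsymbol a)/\rho,\ \mathcal R(\boldsymbol a)]$;
- **(T2)** output a number in $[\psi_{\rm DRO}/\rho,\ \psi_{\rm DRO}]$;
- **(T3)** output an order $\hat{\boldsymbol a}$ with $\psi(\hat{\boldsymbol a})\le\rho\,\psi_{\rm DRO}$.

In statements about running time, algorithms are deterministic, data are rational, and the marginals are finitely supported and listed explicitly.

## 3. Approximation by the comonotone coupling

For $u\in(0,1)$, let $x_i(u)$ be the $(1-u)$-quantile of $\mu_i$. Thus $x_i(\cdot)$ is non-increasing. Define
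$$\mathcal R_{\rm com}(\boldsymbol a):=\int_0^1R(\boldsymbol a,\boldsymbol x(u))\,\mathrm du,\qquad\psi_{\rm com}(\boldsymbol a):=\langle\boldsymbol c,\boldsymbol a\rangle+\Lambda-\mathcal R_{\rm com}(\boldsymbol a).$$
With $B_n:=2+\frac12\ln n$, put
$$\rho_n:=\frac{2+\ln n}{1+\ln n}\Big(1+\ln\big[(n+1)(2+\ln n)\big]\Big),\qquad\chi_n:=\frac{\max\{1+\ln(2nB_n),\,2B_n\}}{\ln B_n}.$$
As $n\to\infty$, we have $\rho_n\sim\ln n$ and $\chi_n\sim\ln n/\ln\ln n$.

**Theorem 3.1 (Comonotone approximation).** *Under Assumption 2.1, the following hold for every $\boldsymbol a\ge\mathbf 0$.*

*(i) $\mathcal R_{\rm com}(\boldsymbol a)/\rho_n\le\mathcal R(\boldsymbol a)\le\mathcal R_{\rm com}(\boldsymbol a)$.*

*(ii) $\psi(\chi\boldsymbol a)\le\chi\,\psi_{\rm com}(\boldsymbol a)$ for every $\chi\ge\chi_n$.*

*In particular, if $\boldsymbol a^*$ minimizes $\psi_{\rm com}$, then*
$$\psi_{\rm com}(\boldsymbol a^*)\le\psi_{\rm DRO}\le\psi(\chi_n\boldsymbol a^*)\le\chi_n\,\psi_{\rm com}(\boldsymbol a^*).$$

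*Proof.* See Appendix A.

For finitely supported marginals, $\boldsymbol x(\cdot)$ takes at most $\sum_i|\operatorname{supp}\mu_i|$ values. One linear program of polynomial size therefore solves (T1) with factor $\rho_n$. Another solves (T2) and (T3) with factor $\chi_n$. Both factors may be rounded up to rational numbers.

**Proposition 3.2 (Leading constants).** *Theorem 3.1 becomes false if $\rho_n$ or $\chi_n$ is multiplied by any fixed number smaller than $1$.*

*Proof.* See Appendix A.

## 4. Lower bounds for polynomial-time algorithms

### 4.1. Main result

Consider 3-CNF formulas with $m$ clauses in which each variable occurs in at most $\Delta$ clauses. Call a formula *far* if every assignment violates at least $\epsilon m$ clauses.

For suitable constants $\Delta$ and $\epsilon\in(0,1)$, distinguishing satisfiable from far formulas is NP-hard (Arora et al. 1998, Papadimitriou and Yannakakis 1991). We use Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) in its bounded-occurrence form: for suitable $\Delta$, $\epsilon$, and $\delta_0>0$, this problem cannot be solved in time $O(2^{\delta_0m})$. We fix such $\Delta$ and rational $\epsilon$.

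**Theorem 4.1 (Approximation thresholds).** *The following hold even when all prices are $1$ and all marginals have two atoms.*

*(i) There is a constant $c_0>0$ such that, for every sufficiently large fixed $k$, (T1) is NP-hard with factor $c_0\ln k$, and (T2) and (T3) are NP-hard with factor $c_0\ln k/\ln\ln k$.*

*(ii) Unless NP has quasi-polynomial-time algorithms, none of the tasks can be solved in polynomial time with factor $(\ln N)^{1-\delta}$, for any fixed $\delta>0$.*

*(iii) Under Gap-ETH, no polynomial-time algorithm solves (T1) with factor $o(\ln N)$, or (T2) or (T3) with factor $o(\ln N/\ln\ln N)$.*

*(iv) For every fixed $\delta\in(0,1)$, it is NP-hard to compute bounds $\phi^{\sf LB}\le\phi_{\rm DRO}\le\phi^{\sf UB}$ with $\phi^{\sf UB}-\phi^{\sf LB}\le(1-\delta)\Lambda$.*

All four statements follow from one reduction.

**Proposition 4.2 (Reduction).** *There is a constant $C$ with the following property. Given a formula and an integer $1\le L\le m/C$, one can construct, in time $(Cm/L)^{CL}$, a system and an order $\boldsymbol a^\circ$. The system has unit prices, two-point marginals, and $k\le2^{CL}$, and it satisfies the following.*

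*(a) $L/2\le\Lambda\le L$, $\langle\boldsymbol c,\boldsymbol a^\circ\rangle=1$, and $\mathcal R(L\boldsymbol a^\circ)=\Lambda$.*

*(b) If the formula is satisfiable, then $\mathcal R(\boldsymbol a)\le\langle\boldsymbol c,\boldsymbol a\rangle$ for all $\boldsymbol a\ge\mathbf 0$.*

*(c) If the formula is far, then for all $\theta\in(0,1)$ and all $\boldsymbol x\in\boldsymbol{\mathcal X}$,*
$$R\big(12\ln(1/\theta)\,\boldsymbol a^\circ,\boldsymbol x\big)\ge(1-\theta)\sum_ix_i.$$

In case (b), no order is profitable. In case (c), an inexpensive order serves almost all demand in every scenario.

We now give the construction. The results of this section are proved in Appendix B.

### 4.2. Step 1: Masking

Property (b) requires a solution whose local views have a known distribution. We obtain one by masking the formula.

Replace each Boolean variable $b$ by two bits $b',b''$, with the intended meaning $b=b'+b''$ in $\mathbb F_2$. Fix a basis $\mathsf e_1,\mathsf e_2,\mathsf e_3$ of $\mathbb F_8$ over $\mathbb F_2$. Consider a clause with literals $b_l+\iota_l$, where $\iota_l\in\mathbb F_2$ and $l=1,2,3$. Shorter clauses are padded by repeating a literal. Set
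$$\lambda_{2l-1}:=(b_l'+\iota_l)\mathsf e_l,\qquad\lambda_{2l}:=b_l''\,\mathsf e_l.$$
The clause holds if and only if $\sum_{t=1}^6\lambda_t\ne0$.

Give the clause its own variables $\xi\in\mathbb F_8\setminus\{0\}$ and $P_0,\dots,P_6\in\mathbb F_8$, and impose seven constraints:
$$P_t=P_{t-1}+\xi\lambda_t\quad(t=1,\dots,6),\qquad P_6\ne P_0.$$
Let $E$ be the set of all $7m$ constraints. Each $e\in E$ involves at most four variables. Its set $\Sigma_e$ of satisfying assignments has at most $112$ elements.

Call a list of constraints *separated* if they come from distinct clauses with pairwise disjoint sets of Boolean variables.

**Lemma 4.3.** *(i) If the formula is satisfiable, there is a random assignment $\mathsf A$ satisfying all constraints whose restriction to any separated list $e_1,\dots,e_r$ is uniform on $\prod_t\Sigma_{e_t}$.*

*(ii) If the formula is far, every assignment violates at least $\epsilon m$ constraints.*

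### 4.3. Step 2: Repetition

Draw $e\in E$ uniformly. Let $o$ be a blank symbol with probability $1/2$, and a uniformly chosen variable of $e$ otherwise. The blank has a single, empty, value.

Let $(e_t,o_t)_{t\le r}$ be independent copies of $(e,o)$. For a function $f(\boldsymbol e,\boldsymbol\alpha)\ge0$, where $\boldsymbol\alpha\in\prod_t\Sigma_{e_t}$, define
$$G_rf(\boldsymbol o,\boldsymbol\beta):=\mathbb E\Big[\sum_{\boldsymbol\alpha:\ \boldsymbol\alpha|_{\boldsymbol o}=\boldsymbol\beta}f(\boldsymbol e,\boldsymbol\alpha)\,\Big|\,\boldsymbol o\Big].$$
Here the restriction is taken coordinate by coordinate. Put $\epsilon_1:=\epsilon/28$ and $\gamma:=\epsilon_1^2/32$.

**Lemma 4.4.** *If the formula is far, then for all $f\ge0$,*
$$\mathbb E\sum_{\boldsymbol\beta}G_rf(\boldsymbol o,\boldsymbol\beta)^2\le \exp(-\gamma r)\,\mathbb E\Big(\sum_{\boldsymbol\alpha}f(\boldsymbol e,\boldsymbol\alpha)\Big)^2.$$

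### 4.4. Step 3: Passing to sets

Set $r:=\lceil8L/\gamma\rceil$, and take $C$ large enough that $r\le\gamma m/(12\Delta)$. Let $\mathcal S$ be the event that $e_1,\dots,e_r$ are separated, and let $\kappa:=\mathbb P(\mathcal S)$. Each clause shares a variable with at most $3\Delta$ clauses, so
$$\kappa\ge(1-3\Delta r/m)^r\ge\exp(-6\Delta r^2/m)\ge\exp(-\gamma r/2).\tag{4.1}$$

Condition on $\mathcal S$. Let $v:=\{e_1,\dots,e_r\}$, and let $w$ be the set of non-blank $o_t$. Probabilities involving $(v,w)$ always refer to this conditional law.

The set $v$ is uniform on the family $V$ of separated $r$-sets, and $|V|\le(21m/r)^r$. Using sets in place of tuples is what makes Theorem 4.1(iii) tight. Write $\Sigma_v:=\prod_{e\in v}\Sigma_e$.

By symmetry, $\mathbb P(\mathcal S\mid\boldsymbol o)$ depends only on $w$ whenever it is positive. Denote it by $p_{\mathcal S}(w)$, and let $W:=\{w:p_{\mathcal S}(w)\ge\kappa/2\}$.

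**Lemma 4.5.** *We have $\mathbb P(w\in W)\ge1/2$. If the formula is far, then for all $f(v,\alpha)\ge0$,*
$$\mathbb E\Big[\mathbb 1_W(w)\sum_\beta\Big(\mathbb E\Big[\sum_{\alpha\in\Sigma_v:\,\alpha|_w=\beta}f(v,\alpha)\,\Big|\,w\Big]\Big)^2\Big]\le4^{-L}\,\mathbb E\Big(\sum_\alpha f(v,\alpha)\Big)^2.$$

### 4.5. Step 4: Assembly

Let $\mathbb F$ be the field with $8^r$ elements. For each $w$, identify the assignments $\beta$ of $w$ with distinct elements of $\mathbb F$.

For each *level* $h=1,\dots,L$, put $D:=2^h$ and fix $S_h\subset\mathbb F$ with $|S_h|=|\mathbb F|/D$. The experiment at level $h$ has three stages.

1. Draw $w$.
2. Given $w$, draw pairwise independent $v_1,\dots,v_D$, each with the law of $v$ given $w$.
3. Independently draw a uniform $\zeta\in\mathbb F\times\mathbb F\times(\mathbb F\setminus\{0\})$, and set
$$T:=\{(\beta,s)\in\mathbb F^2:\zeta_0+\zeta_1\beta+\zeta_2s\in S_h\}.$$

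For stage 2, partition $[0,1)$ into intervals of lengths $\mathbb P(v\mid w)$. Let $v_t$ index the interval containing $\omega_1+t\omega_2\bmod1$, where $(\omega_1,\omega_2)$ is uniform on the unit square. These points are uniform and pairwise independent.

The set $T$ has two properties.

- **(H1)** For every $\zeta$ and $\beta$, exactly a fraction $1/D$ of all $s$ satisfy $(\beta,s)\in T$.
- **(H2)** Each point lies in $T$ with probability $1/D$. Two distinct points both lie in $T$ with probability at most $1/D^2$.

Property (H1) holds because $\zeta_2\neq0$. For (H2), the two values of the affine map are independent and uniform if the $\beta$-coordinates differ. Otherwise they form a uniform pair of distinct elements.

The **parts** are the triples $j=(v,\alpha,s)$ with $v\in V$, $\alpha\in\Sigma_v$, and $s\in\mathbb F$. Set
$$c_j:=\frac1{|\Sigma_v||\mathbb F|},\qquad a_j^\circ:=\frac1{|V|}.$$

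The **products** are the outcomes $i=(h,w,v_1,\dots,v_D,\zeta)$ with $w\in W$ that have probability $p_i>0$ in the experiment at level $h$. Set $q_i:=1$ and $d_i:=Dp_i$, and define
$$\mu_i:=\tfrac1D\delta_{d_i}+\big(1-\tfrac1D\big)\delta_0,\qquad U_{i,(v,\alpha,s)}:=\frac1D\sum_{t:\,v_t=v}\mathbb 1\{(\alpha|_w,s)\in T\}.$$

The main estimate is a weak-type inequality whose constant does not depend on the number of levels.

**Lemma 4.6 (Weak-type inequality).** *If the formula is far, then for all $\boldsymbol y\ge\mathbf 0$,*
$$\sum_id_i\,\mathbb 1\{(\mathbf U\boldsymbol y)_i\ge1\}\le12\,\langle\boldsymbol a^\circ,\boldsymbol y\rangle.$$

## Appendix A. Proofs of the results in Section 3

Fix $\boldsymbol a$. Let $\boldsymbol z(u)$ be a Borel selection of optimizers for $R(\boldsymbol a,\boldsymbol x(u))$, and let $\boldsymbol\ell(u):=\boldsymbol x(u)-\boldsymbol z(u)$ be the lost sales. Extend $\boldsymbol x$, $\boldsymbol z$, and $\boldsymbol\ell$ by zero to $u\ge1$.

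For $B\ge1$ and $\boldsymbol v\in(0,1)^N$, define
$$J_j(t;\boldsymbol v):=\int_0^t\sum_iU_{ij}z_i(u)\mathbb 1\{v_i<Bu\}\frac{\mathrm du}u,$$
$$\tau_j(\boldsymbol v):=\sup\{t:J_j(t;\boldsymbol v)\le a_j\},\qquad\sigma_i(\boldsymbol v):=\min_{j:\,U_{ij}>0}\tau_j(\boldsymbol v).$$
The function $J_j$ is continuous and non-decreasing in $t$, and $\sigma_i$ is non-decreasing in $\boldsymbol v$. Since $\mathbf U^{\mathsf T}\boldsymbol z(u)\le\boldsymbol a$, for every $K\ge1$,
$$J_j(t;\boldsymbol v)\le a_j\quad\Longrightarrow\quad J_j(Kt;\boldsymbol v)\le(1+\ln K)\,a_j.\tag{A.1}$$

**Lemma A.1.** *Let $\boldsymbol v$ be random, with $\mathbb P(v_i<t)\le\eta t$ for all $i$ and $t>0$. Then $\mathbb P(\sigma_i(\boldsymbol v)<t)\le n\eta Bt$ for all $i$ and $t>0$.*

*Proof.* We have $\mathbb EJ_j(t;\boldsymbol v)\le\eta Bt\,a_j$. If $a_j>0$, Markov's inequality gives $\mathbb P(\tau_j<t)\le\eta Bt$. If $a_j=0$, then $J_j\equiv0$ and $\tau_j=\infty$. A union bound over the parts of product $i$ gives the bound $k\eta Bt$.

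Also, $\sigma_i<t$ forces $v_{i'}<Bt$ for some $i'$. This gives the bound $N\eta Bt$. ∎

**Proof of Theorem 3.1.** The upper bound in (i) holds because $\boldsymbol x(u)$, with $u$ uniform, is a coupling. It implies $\psi_{\rm com}\le\psi$.

Fix any coupling. By Sklar's theorem, it is the law of $(x_i(u_i))_{i\le N}$ for some uniform random variables $u_1,\dots,u_N$, which may be dependent. Write $\boldsymbol u:=(u_i)_i$.

*Statement (i).* Take $B=1$ and $K=(n+1)(2+\ln n)$. Put $T_i:=\min\{u_i,\sigma_i(\boldsymbol u)\}$ and
$$z_i':=\frac1{1+\ln K}\int_0^{KT_i}z_i(u)\mathbb 1\{u_i<u\}\frac{\mathrm du}u.$$
The integration is confined to $(u_i,Ku_i]$, where $z_i(u)\le x_i(u_i)$. Hence $z_i'\le x_i(u_i)$. Every product using part $j$ has $T_i\le\tau_j(\boldsymbol u)$, so (A.1) gives $\mathbf U^{\mathsf T}\boldsymbol z'\le\boldsymbol a$. Thus $\boldsymbol z'$ is feasible.

By Lemma A.1, for $u\in(0,1)$,
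$$\mathbb P(u_i<u\le KT_i)\ge u-\mathbb P(T_i<u/K)\ge u\Big(1-\frac{n+1}K\Big).$$
Fubini's theorem now yields $\mathbb E\langle\boldsymbol q,\boldsymbol z'\rangle\ge\mathcal R_{\rm com}(\boldsymbol a)/\rho_n$.

*Statement (ii).* Take $B=B_n$ and $K=2nB$. Define
$$\boldsymbol v^0:=\boldsymbol u,\qquad v_i^{l+1}:=\min\{u_i,\,K\sigma_i(\boldsymbol v^l)\}.$$
By monotonicity of $\sigma_i$, this sequence decreases to a limit $\boldsymbol v\le\boldsymbol u$. Lemma A.1 with $\eta=2$ shows inductively that
$$\mathbb P(v_i^l<t)\le t+2nBt/K=2t.$$
Hence $\mathbb P(v_i<t)\le2t$, and $v_i>0$ almost surely.

For a part $j$ used by some product, let $t_j:=\max\{v_i/K:U_{ij}>0\}$. Then $t_j\le\tau_j(\boldsymbol v^l)$ for every $l$, so $J_j(t_j;\boldsymbol v^l)\le a_j$. Monotone convergence gives $J_j(t_j;\boldsymbol v)\le a_j$.

Define
$$z_i':=\min\Big\{x_i(u_i),\ \frac1{\ln B}\int_{v_i/B}^{v_i}z_i(u)\frac{\mathrm du}u\Big\}.$$
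By (A.1),
$$(\mathbf U^{\mathsf T}\boldsymbol z')_j\le \frac{J_j(Kt_j;\boldsymbol v)}{\ln B}\le\chi_na_j.$$
Thus $\boldsymbol z'$ is feasible for the order $\chi\boldsymbol a$.

For $u\le v_i$, we have $z_i(u)\ge x_i(u_i)-\ell_i(u)$. Consequently,
$$\mathbb E[x_i(u_i)-z_i']\le\frac1{\ln B}\int_0^1\ell_i(u)\,\mathbb P(v_i<Bu)\frac{\mathrm du}u\le\chi_n\int_0^1\ell_i(u)\,\mathrm du.$$
Multiply by $q_i$, sum over $i$, and take the supremum over couplings. Adding the purchase cost proves (ii). The final chain of inequalities follows from (ii) and $\psi_{\rm com}\le\psi$. ∎

**Proof of Proposition 3.2.** Fix $b>1$. For each $h=1,\dots,L$, take $\lfloor b^h\rfloor$ disjoint subintervals of $[0,1)$ of length $b^{-h}$. Each interval is a product with unit price and Bernoulli$(b^{-h})$ demand. The parts are the cells cut out by all endpoints, and the cost of a part is its length. A product needs one unit of each cell it contains.

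Consider the coupling that demands exactly the intervals containing a uniform random point. All demanded products need the cell containing that point. Hence $\mathcal R(\boldsymbol a)\le\langle\boldsymbol c,\boldsymbol a\rangle$. In particular, $\mathcal R(\mathbf 1)\le1$ and $\psi_{\rm DRO}=\Lambda$.

Under the comonotone coupling, the order $\mathbf 1$ can serve all of level $h$ when $b^{-h-1}<u<b^{-h}$. Therefore
$$\mathcal R_{\rm com}(\mathbf 1)\ge(1-1/b)L-O_b(1),\qquad\ln N=L\ln b+O_b(1).$$
Since $n\le N$ and $(1-1/b)/\ln b\to1$ as $b\downarrow1$, this proves the claim for $\rho_n$.

Now let $b=2$, so that $\Lambda=L$, and put $t=\lceil\log_2L\rceil$. The order $t\mathbf 1$ can serve the $t$ highest demanded levels. Level $h$ is then lost only if $u<2^{-h-t}$. Thus $\psi_{\rm com}(t\mathbf 1)\le t+L2^{-t}\le t+1$, and
$$\frac{\psi_{\rm DRO}}{\psi_{\rm com}(t\mathbf 1)}\ge\frac{L}{t+1}\sim\frac{\ln N}{\ln\ln N}.$$
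This proves the claim for $\chi_n$. ∎

## Appendix B. Proofs of the results in Section 4

**Proof of Lemma 4.3.** (i) Fix a satisfying Boolean assignment. Choose all $b'$, $\xi$, and $P_0$ independently and uniformly. Set $b''=b+b'$, and define $P_1,\dots,P_6$ by the equations.

For $t\le6$, the bit appearing in $\lambda_t$ is uniform and independent of $\xi$. Given all bits and $\xi$, the variable $P_{t-1}$ is uniform. Hence the restriction to the $t$-th constraint is uniform.

For the seventh constraint, $P_6-P_0$ is $\xi$ times a fixed non-zero element. So $(P_0,P_6)$ is a uniform pair of distinct elements. Finally, the members of a separated list depend on disjoint families of independent choices.

(ii) If all seven constraints of a clause hold, then $\xi\sum_t\lambda_t\ne0$. Hence the Boolean assignment $b=b'+b''$ satisfies that clause. ∎

**Proof of Lemma 4.4.** First let $r=1$. Write $F(e):=\sum_\alpha f(e,\alpha)$, and normalize so that $\mathbb EF^2=1$. The left-hand side is convex in $f$. For fixed $F$, we may therefore assume that $f(e,\cdot)$ is concentrated on one assignment $\alpha_e$.

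For real functions $H$ on $E$, define the seminorm
$$\|H\|_*^2:=\mathbb E\Big[\sum_\beta\big(\mathbb E[H(e)\mathbb 1\{\alpha_e|_o=\beta\}\mid o]\big)^2\ \Big|\ o\text{ is not blank}\Big].$$
The Cauchy–Schwarz inequality gives $\|H\|_*^2\le\mathbb EH^2$.

Assign to each variable $o$ the most likely value of $\alpha_e|_o$. By Lemma 4.3(ii), this assignment violates a fraction at least $\epsilon/7$ of the constraints. On each violated constraint, it differs from $\alpha_e$ in one of at most four variables. Since a sum of squared probabilities is at most the largest probability, $\|1\|_*^2\le1-\epsilon_1$.

Let $d^2:=\operatorname{Var}F$. The left-hand side equals $\frac12(1-d^2)+\frac12\|F\|_*^2$. If $d\ge\epsilon_1/4$, this is at most $1-\gamma$. Otherwise,
$$\|F\|_*\le\sqrt{1-\epsilon_1}+d\le1-\epsilon_1/4,$$
and the left-hand side is at most $1-\epsilon_1/8\le1-\gamma$. This proves the case $r=1$.

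For general $r$, write $G_r=G_1\otimes G_{r-1}$. Fix $(o_t,\beta_t)_{t\ge2}$ and apply the case $r=1$ to the non-negative function $(\mathrm{Id}\otimes G_{r-1})f$. Sum over $(\beta_t)_{t\ge2}$ and average over $(o_t)_{t\ge2}$. The resulting upper bound is
$$\exp(-\gamma)\ \mathbb E\sum_{\beta_2,\dots,\beta_r}\Big(G_{r-1}\sum_{\alpha_1}f(e_1,\alpha_1,\cdot)\Big)^2.$$
The induction hypothesis, applied for each $e_1$, completes the proof. ∎

**Proof of Lemma 4.5.** The law of $\boldsymbol o$ given $\mathcal S$ has density $p_{\mathcal S}/\kappa$ with respect to its unconditional law. This density is below $1/2$ outside $W$, so $\mathbb P(w\notin W)\le1/2$.

Lift $f$ to a function $\tilde f$ on ordered tuples, with value zero outside $\mathcal S$. By permutation symmetry, the law of $v$ given $(\mathcal S,\boldsymbol o)$ is its law given $w$. Hence
$$G_r\tilde f(\boldsymbol o,\boldsymbol\beta)=p_{\mathcal S}(w)\,\mathbb E\Big[\sum_{\alpha|_w=\beta}f(v,\alpha)\,\Big|\,w\Big].$$
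Let $H(w)$ be the sum over $\beta$ in the statement of the lemma. Applying Lemma 4.4 to $\tilde f$ and dividing by $\kappa$ gives
$$\mathbb E[p_{\mathcal S}(w)H(w)]\le\exp(-\gamma r)\,\mathbb E\Big(\sum_\alpha f(v,\alpha)\Big)^2.$$
On $W$ we have $p_{\mathcal S}\ge\kappa/2$. By (4.1), $2\exp(-\gamma r)/\kappa\le2\exp(-4L)\le4^{-L}$, which proves the claim. ∎

**Proof of Lemma 4.6.** For $\nu=(\beta,s)$, set
$$g(v,w,\nu):=\sum_{\alpha|_w=\beta}y_{(v,\alpha,s)},\qquad F(v):=\sum_{\alpha,s}y_{(v,\alpha,s)},\qquad M(w):=\mathbb E[F(v)\mid w].$$
Then $\sum_\nu g(v,w,\nu)=F(v)$, and $\mathbb EF=\mathbb EM=\langle\boldsymbol a^\circ,\boldsymbol y\rangle$. With $D=2^h$ and $\mathbb P_h$ denoting the experiment at level $h$, the quantity to be bounded is
$$\sum_{h=1}^LD\,\mathbb P_h(w\in W,\ Y\ge1),\qquad Y:=\frac1D\sum_{t=1}^D\sum_{\nu\in T}g(v_t,w,\nu).\tag{B.1}$$

*Exceptional events.* We first bound the contributions of three events to (B.1).

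1. Some $t$ has $F(v_t)>D^2$. By a union bound, the contribution is at most
$$\sum_h4^h\,\mathbb P(F>4^h)\le\tfrac43\mathbb EF.$$
2. Some $t$ and some $\nu\in T$ have $g(v_t,w,\nu)>D$. By (H2) and a union bound, the contribution is at most
$$\sum_h2^h\,\mathbb E\#\{\nu:g(v,w,\nu)>2^h\}\le2\,\mathbb EF.$$
3. $M(w)>D$. The contribution is at most
$$\sum_h2^h\,\mathbb P(M>2^h)\le2\,\mathbb EF.$$

*Second moment.* Define the truncations
$$F_h:=F\,\mathbb 1\{F\le D^2\},\qquad g_h:=g\,\mathbb 1\{g\le D,\ F\le D^2\}.$$
Let $Y_h$ be $Y$ with $g$ replaced by $g_h$. Outside the first two events, $Y=Y_h$.

Write $H_t:=\sum_{\nu\in T}g_h(v_t,w,\nu)$. By (H2),
$$\mathbb E_\zeta[H_tH_{t'}]\le\frac1D\sum_\nu g_h(v_t,w,\nu)\,g_h(v_{t'},w,\nu)+\frac1{D^2}F_h(v_t)F_h(v_{t'}).$$
We treat $t=t'$ and $t\ne t'$ separately, using pairwise independence in the second case. Together with Markov's inequality, this gives
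$$D\,\mathbb P_h(Y_h\ge1\mid w)\le D\,\mathbb E[Y_h^2\mid w]\le\mathbb E\Big[\sum_\nu\frac{g_h^2}D+\frac{F_h^2}{D^2}\,\Big|\,w\Big]+\frac{M(w)^2}D+\sum_\nu\big(\mathbb E[g_h\mid w]\big)^2.\tag{B.2}$$
We use (B.2) only when $w\in W$ and $M(w)\le D$.

*Summation over levels.* Geometric summation gives the pointwise bounds
$$\sum_h\frac{g_h^2}{2^h}\le2g,\qquad\sum_h\frac{F_h^2}{4^h}\le\frac43F,\qquad\sum_{h:\,2^h\ge M}\frac{M^2}{2^h}\le2M.$$
The first three terms of (B.2) therefore contribute at most $(2+\frac43+2)\,\mathbb EF$.

For the last term, merging all values of $s$ can only increase the sum of squares, because the summands are non-negative. Apply Lemma 4.5 to
$$f(v,\alpha):=\mathbb 1\{F(v)\le4^h\}\sum_sy_{(v,\alpha,s)}.$$
The contribution of level $h$ is at most $4^{-L}\,\mathbb EF_h^2\le4^{h-L}\,\mathbb EF$. These contributions sum to at most $\frac43\mathbb EF$.

The seven bounds add up to $12\,\mathbb EF$. ∎

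**Proof of Proposition 4.2.** *Size.* A product uses at most $2^L\cdot112^r\cdot8^r$ parts, and $r=O(L)$.

The law of $(v,w)$ is computed by enumerating $V$ and the at most $5^r$ possible sets $w$ for each $v$. The ratio $p_{\mathcal S}(w)/\kappa$ equals
$$\frac{\mathbb P(w)}{\frac{r!}{(r-|w|)!}\,2^{-(r-|w|)}\prod_{o\in w}\mathbb P(o)}.$$
Thus $W$ is computable as well.

For each $w$, the tuple $(v_1,\dots,v_D)$ is constant on the cells of an arrangement of $O(D^2|V|)$ rational lines in the unit square. The cells and their areas can be computed in polynomial time. The whole construction therefore takes time polynomial in $m$, $2^r$, and $\binom{7m}{r}$. This is at most $(Cm/L)^{CL}$ for a suitable $C$.

*Property (a).* We have $\Lambda=\sum_ip_i=L\,\mathbb P(w\in W)\in[L/2,L]$, and clearly $\langle\boldsymbol c,\boldsymbol a^\circ\rangle=1$. Each $v_t$ is uniform on $V$, so (H2) gives
$$(\mathbf U^{\mathsf T}\boldsymbol d)_j\le\sum_{h=1}^L2^h\cdot\frac1{|V|}\cdot2^{-h}=La_j^\circ.$$
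Thus $L\boldsymbol a^\circ$ serves all demand in every scenario.

For the remaining properties, we use linear programming duality:
$$R(\boldsymbol a,\boldsymbol x)=\min_{\boldsymbol y\ge\mathbf 0}\Big\{\langle\boldsymbol a,\boldsymbol y\rangle+\sum_ix_i\big(1-(\mathbf U\boldsymbol y)_i\big)^+\Big\}.\tag{B.3}$$

*Property (b).* Draw $\mathsf A$ as in Lemma 4.3, and independently draw a uniform $s^*\in\mathbb F$. For a product $i$ with associated $w$ and $T$, and for a part $(v,\alpha,s)$, put
$$x_i:=d_i\,\mathbb 1\{(\mathsf A|_w,s^*)\in T\},\qquad y_{(v,\alpha,s)}:=\mathbb 1\{\alpha=\mathsf A|_v,\ s=s^*\}.$$
By (H1), $\boldsymbol x$ has the prescribed marginals. By Lemma 4.3(i), $\mathbb E\boldsymbol y=\boldsymbol c$. Moreover, $(\mathbf U\boldsymbol y)_i=1$ whenever $x_i>0$. Hence (B.3) gives $\mathcal R(\boldsymbol a)\le\mathbb E\langle\boldsymbol a,\boldsymbol y\rangle=\langle\boldsymbol c,\boldsymbol a\rangle$.

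*Property (c).* For $b\ge0$, we have $\min\{1,b\}\le\theta+\int_\theta^1\mathbb 1\{b\ge t\}\,\mathrm dt$. Apply Lemma 4.6 to $\boldsymbol y/t$ and use $\boldsymbol x\le\boldsymbol d$ to obtain
$$\sum_ix_i\min\{1,(\mathbf U\boldsymbol y)_i\}\le\theta\sum_ix_i+12\ln(1/\theta)\langle\boldsymbol a^\circ,\boldsymbol y\rangle.$$
Substituting this into (B.3) proves (c). ∎

**Proof of Theorem 4.1.** Let $L\ge2$. We first show how each task distinguishes satisfiable from far formulas.

*Task (T1).* Take $\boldsymbol a=12\boldsymbol a^\circ$. In the satisfiable case, $\mathcal R(\boldsymbol a)\le12$. In the far case, (c) with $\ln(1/\theta)=1$ gives $\mathcal R(\boldsymbol a)>L/4$. Thus any factor at most $L/48$ distinguishes the cases.

*Task (T2).* In the satisfiable case, $\psi_{\rm DRO}=\Lambda\ge L/2$. In the far case, (c) with $\theta=1/L$ gives
$$\psi_{\rm DRO}\le1+12\ln L.\tag{B.4}$$
Thus any factor below $L/(2+24\ln L)$ distinguishes the cases.

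*Task (T3).* Replace the cost vector by $\boldsymbol c/L$. Suppose that $\psi(\hat{\boldsymbol a})\le\rho\,\psi_{\rm DRO}$, where $\rho<L/(4+96\ln L)$.

In the satisfiable case, (a) gives $\psi_{\rm DRO}\le1$, and (b) gives $\psi(\hat{\boldsymbol a})\ge L/2-\langle\boldsymbol c,\hat{\boldsymbol a}\rangle$. Hence $\langle\boldsymbol c,\hat{\boldsymbol a}\rangle>L/4$.

In the far case, (c) with $\theta=L^{-2}$ gives $\psi_{\rm DRO}\le(1+24\ln L)/L$. Hence $\langle\boldsymbol c,\hat{\boldsymbol a}\rangle\le L\,\psi(\hat{\boldsymbol a})<L/4$. The purchase cost of $\hat{\boldsymbol a}$ therefore distinguishes the cases.

It remains to choose $L$. Formulas too small to satisfy $L\le m/C$ are decided by enumeration.

(i) Take $L=\lfloor(\log_2k)/C\rfloor$. For fixed $k$, the reduction runs in polynomial time.

(ii) Take $L=\lceil(\ln m)^p\rceil$ with $p>1/\delta$. The reduction is quasi-polynomial, and $\ln N=O(L^{1+1/p})$. Hence $(\ln N)^{1-\delta}=o(L/\ln L)$.

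(iii) Suppose that a polynomial-time algorithm has the stated factor, and take $L=\lfloor\delta m\rfloor$. The reduction followed by the algorithm takes time $\exp(O(\delta\ln(C/\delta)\,m))$. This is $O(2^{\delta_0m})$ for a sufficiently small constant $\delta$. For this $\delta$, we have $\ln N=O(L)$. The factor is therefore $o(L)$ for (T1), and $o(L/\ln L)$ for (T2) and (T3). This contradicts Gap-ETH.

(iv) Take a constant $L$ with $1+12\ln L<\delta L/2$. In the satisfiable case, $\phi_{\rm DRO}=0$. In the far case, (B.4) gives $\phi_{\rm DRO}<-(1-\delta)\Lambda$. An interval of length at most $(1-\delta)\Lambda$ that contains $\phi_{\rm DRO}$ therefore contains $0$ exactly in the satisfiable case. ∎

## References

- Aaronson S, Impagliazzo R, Moshkovitz D (2014) AM with multiple Merlins. *Proc. CCC*.
- Agrawal S, Ding Y, Saberi A, Ye Y (2010) Correlation robust stochastic optimization. *Proc. SODA*.
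- Altschuler JM, Boix-Adserà E (2021) Hardness results for multimarginal optimal transport problems. *Discrete Optim.* 42.
- Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45.
- Chen L, Ma W, Natarajan K, Simchi-Levi D, Yan Z (2022) Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* 70.
- Demaine ED, Feige U, Hajiaghayi M, Salavatipour MR (2008) Combination can be hard: approximability of the unique coverage problem. *SIAM J. Comput.* 38.
- DeValve L, Pekeč S, Wei Y (2020) A primal-dual approach to analyzing ATO systems. *Management Sci.* 66.
- Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
- Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *Proc. STOC*; arXiv:1305.1979.
- Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45.
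- Feige U, Kilian J (1998) Zero knowledge and the chromatic number. *J. Comput. System Sci.* 57.
- Guruswami V, Lee E (2017) Nearly optimal NP-hardness of unique coverage. *SIAM J. Comput.* 46.
- Kilian J (1988) Founding cryptography on oblivious transfer. *Proc. STOC*.
- Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Sci.* 70.
- Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP*.
- Neufeld A, Xiang Q (2022) Numerical method for approximately optimal solutions of two-stage distributionally robust optimization with marginal constraints. arXiv:2205.05315.
- Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.
- Stein EM, Weiss NJ (1969) On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* 140.
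- *Two-stage matroid selection under distributional ambiguity and tail risk.* Preprint, arXiv:2612.43634.
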